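# A SHORT PROOF OF THE GINÉ–ZINN THEOREM ON UNIFORMLY BOUNDED DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

Giné and Zinn (1984) proved that a uniformly bounded class of functions satisfies the central limit theorem (CLT) if and only if it is pregaussian and the randomized empirical process has small oscillations at $L_2$-distances of order $n^{-1/4}$. We derive this theorem from one elementary inequality for exponential weights on a finite set. The inequality replaces the Gaussian comparison theorems, Sudakov's minoration, Bernstein's inequality and Gaussian multipliers. No chaining is used, and no measurability of suprema is needed. The same inequality gives their random entropy characterization of Donsker classes of sets, under their measurability hypothesis.

*AMS subject classifications.* Primary 60F17; secondary 60B12, 60G15.
*Key words and phrases.* Empirical processes, Donsker classes, pregaussian classes, Gibbs weights, random entropy.

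## 1. Introduction.

Let $X_1,X_2,\dots$ be independent observations from a law $P$ on $(S,\mathscr S)$, and let $\{\varepsilon_i\}$ be independent symmetric signs, independent of the observations. Write $Pf=\int f\,dP$ and

$$\nu_n(f)=n^{-1/2}\sum_{i=1}^n\big(f(X_i)-Pf\big),\qquad R_n(f)=n^{-1/2}\sum_{i=1}^n\varepsilon_if(X_i).$$

For the CLT to hold uniformly over a class $\mathscr F$, the limiting Gaussian process must have a version with bounded, uniformly continuous paths. The main theorem of Giné and Zinn (1984, Theorem 3.2) identifies what else is required when $\mathscr F$ is uniformly bounded. Up to measurability, it is that for some $\tau>0$ and all small $\varepsilon>0$,

$$\Pr{}^*\Big\{\sup\big\{|R_n(f-g)|:\ f,g\in\mathscr F,\ P(f-g)^2\le \varepsilon/n^{1/2}\big\}>\tau\varepsilon\Big\}\to0.$$

For suitably measurable classes of sets they turn this into a condition on random covering numbers (their Theorem 5.7). We prove both theorems in full, as Theorems 3.2 and 4.1 below.

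The difficulty is to control the empirical process on a net of mesh $n^{-1/4}$ knowing only that the Gaussian process is continuous. Giné and Zinn do this in four steps. Sudakov's minoration bounds the size of the net. Bernstein's inequality compares empirical and true distances on it. The signs are replaced by Gaussian multipliers. Finally, Fernique's local form of the Slepian comparison theorem is applied conditionally on the sample. The accounts in Ledoux and Talagrand (1991, Chapter 14) and Giné and Nickl (2016, Section 3.7) follow the same plan. For further developments see Talagrand (1987, 1988).

Another route uses the bound

$$E\max_{t\in T}Y(t)\le C\Big(E\max_{t\in T}Z(t)+\ln\#T\Big),\tag{1.1}$$

where $Y$ is a sum of independent centered vectors with coordinates bounded by $1$, and $Z$ is centered Gaussian with the same covariance. This bound is a known consequence of Bernstein's inequality, generic chaining and the majorizing measure theorem. Chernozhukov, Chetverikov, Kato and Koike (2026, Lemma C.2) obtain a version in that way; see also He and Cheng (2026, Lemma 3.1). Even with a short proof of the majorizing measure theorem, such as Zadik's (2026), that route passes through a much deeper result than is needed.

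We prove (1.1) directly. Take $Y$ and $Z$ independent, and give $t$ a weight proportional to $\exp(Y(t)+Z(t))$. The expected weighted averages of $Y$ and of $Z$ are both comparable to the mean square distance between two points drawn from these weights. Hence they are comparable to each other, which gives (1.1). The same estimate bounds the size of the net. Applied to sums of signs, it also gives the necessity part of the theorem on sets.

The ingredients have a history. The net, and the splitting of the oscillation along it, are those of Giné and Zinn. The Gaussian case of our basic Lemma 2.4 is a standard identity of spin glass theory (Panchenko, 2013, Lemma 1.1). Chu and Raginsky (2025) apply that identity to separated sets, as we do, but take Sudakov's minoration as an input. Approximate integration by parts for such weights appears in Talagrand (2002) and Carmona and Hu (2006). Chatterjee (2005) uses the weights, with interpolation, for Gaussian comparison, and Chernozhukov, Chetverikov and Kato (2013) use their stability under bounded perturbations. What appears to be new is the derivation of both comparison and minoration from one two-sided estimate, without interpolation, and the resulting proof of the CLT.

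Section 2 contains the tools. Two results are quoted there without proof: the equicontinuity criterion, which may be taken as the definition of a Donsker class, and the integrability of bounded Gaussian processes. The original proof uses both as well. Section 3 treats functions and Section 4 treats sets.

## 2. Preliminaries.

**(a) *Notation and two quoted results.*** The $X_i$ and $\varepsilon_i$ are coordinates on a product probability space, and $\Pr^*$ is outer probability. All classes consist of measurable functions, and sets are identified with their indicators. We write $\|\cdot\|_{\mathscr H}$ for the supremum of the absolute value over $\mathscr H$, and put

$$e_P^2(f,g)=P(f-g)^2,\qquad \rho_P^2(f,g)=e_P^2(f,g)-(Pf-Pg)^2,$$

$$\mathscr F'_\delta=\{f-g:\ f,g\in\mathscr F,\ e_P^2(f,g)\le\delta\},\qquad \mathscr F'_{\varepsilon,n}=\mathscr F'_{\varepsilon/n^{1/2}}.$$

Let $G_P$ be the centered Gaussian process with covariance $P(fg)-Pf\,Pg$. The class $\mathscr F$ is *$P$-pregaussian* if $G_P$ has a version on $\mathscr F$ with bounded, $\rho_P$-uniformly continuous paths. The term *functional $P$-Donsker class* has the meaning given in Giné and Zinn (1984, Definition 2.11). Such a class is pregaussian by definition. Beyond this we need only the criterion of Dudley and Philipp (1983); see also Dudley (1984, Section 4.1).

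**2.1. THEOREM.** *A uniformly bounded class $\mathscr F$ is a functional $P$-Donsker class if and only if $(\mathscr F,e_P)$ is totally bounded and*

$$\lim_{\delta\downarrow0}\limsup_n\Pr{}^*\{\|\nu_n\|_{\mathscr F'_\delta}>\eta\}=0\quad\text{for all }\eta>0.\tag{2.1}$$

The second quoted result is due to Fernique (1970) and Landau and Shepp (1970).

**2.2. THEOREM.** *If a centered Gaussian process $W$ on a countable set has almost surely bounded paths, then $E\sup|W|<\infty$.*

Call $\mathscr G\subset\mathscr F$ a *determining subclass* if $\|\nu_n\|_{\mathscr G'_\delta}=\|\nu_n\|_{\mathscr F'_\delta}$ outside a null set, for each $n$ and each $\delta>0$. The class $\mathscr F$ itself is always one. So, by definition, is the subclass ${}_0\mathscr F$ in the measurability hypotheses NLDM($P$) and NDM($P$) of Giné and Zinn.

**(b) *Randomization.*** The next lemma is classical and serves only to pass between $\nu_n$ and $R_n$. We use three elementary properties of outer probability. It is invariant under permutations of the $X_i$. It can be computed by fixing $\varepsilon_1,\dots,\varepsilon_n$ and then averaging. Finally, if $B$ is a subset of a product of two probability spaces, with sections $B_\omega$, then

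$$\Pr{}^*\{\omega:\ \Pr{}^*(B_\omega)\ge\alpha\}\le\alpha^{-1}\Pr{}^*(B),\qquad\alpha>0.\tag{2.2}$$

To see (2.2), apply Fubini's theorem and Markov's inequality to a measurable cover of $B$.

**2.3. LEMMA.** *Let $t>0$, and suppose $Ph^2\le\delta$ for all $h\in\mathscr H$.*

(a) *If $t^2\ge2\delta$, then $\Pr^*\{\|\nu_n\|_{\mathscr H}>3t\}\le4\Pr^*\{\|R_n\|_{\mathscr H}>t\}$.*

(b) $\limsup_n\Pr^*\{\|R_n\|_{\mathscr H}>3t\}\le2\limsup_n\Pr^*\{\|\nu_n\|_{\mathscr H}>t\}+\delta/t^2$.

PROOF. (a) Let $\nu_n'$ be the empirical process of $X_{n+1},\dots,X_{2n}$. For each $h\in\mathscr H$, Chebyshev's inequality gives $\Pr\{|\nu_n'(h)|\le t\}\ge1/2$. So by (2.2),

$$\Pr{}^*\{\|\nu_n\|_{\mathscr H}>3t\}\le2\Pr{}^*\{\|\nu_n-\nu_n'\|_{\mathscr H}>2t\}.$$

Exchanging $X_i$ with $X_{n+i}$ whenever $\varepsilon_i=-1$ preserves the last probability and turns $\nu_n-\nu_n'$ into a difference of two copies of $R_n$. One of the two must then have norm greater than $t$.

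(b) Let $N_\pm=\#\{i\le n:\varepsilon_i=\pm1\}$, $q_k=\Pr^*\{\|\nu_k\|_{\mathscr H}>t\}$ and $q_0=0$. We have

$$n^{1/2}R_n(h)=\sum_{\varepsilon_i=1}(h(X_i)-Ph)-\sum_{\varepsilon_i=-1}(h(X_i)-Ph)+Ph\sum_i\varepsilon_i,$$

with all sums over $i\le n$, and $|Ph|\le\delta^{1/2}$. Hence $\Pr^*\{\|R_n\|_{\mathscr H}>3t\}\le Eq_{N_+}+Eq_{N_-}+\delta/t^2$. Since $N_\pm\to\infty$ a.s., (b) follows. □

By (2.1) and part (b), every uniformly bounded functional $P$-Donsker class satisfies

$$\lim_{\delta\downarrow0}\limsup_n\Pr{}^*\{\|R_n\|_{\mathscr F'_\delta}>t\}=0\quad\text{for all }t>0.\tag{2.3}$$

**(c) *Gibbs weights.*** Let $T$ be a nonempty finite set. For $x,y\in\mathbb R^T$ put

$$p_x(t)=\frac{e^{x(t)}}{\sum_se^{x(s)}},\qquad\langle y\rangle_x=\sum_tp_x(t)y(t),\qquad\operatorname{osc}y=\max y-\min y.$$

We need three facts:

$$\frac d{du}\langle y\rangle_{x+uy}=\frac12\sum_{s,t}p_{x+uy}(s)\,p_{x+uy}(t)\,(y(s)-y(t))^2,\tag{2.4}$$

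$$e^{-\operatorname{osc}y}\le p_{x+y}(t)/p_x(t)\le e^{\operatorname{osc}y},\tag{2.5}$$

$$\max x\le\langle x\rangle_x+\ln\#T.\tag{2.6}$$

Both sides of (2.4) equal the variance of $y$ under $p_{x+uy}$. The ratio in (2.5) is $e^{y(t)}/\langle e^y\rangle_x$. For (2.6), note that $\ln\sum_se^{x(s)}-\langle x\rangle_x$ is the entropy of $p_x$, which is at most $\ln\#T$.

Call a random vector $Y$ in $\mathbb R^T$ *admissible* if it is a finite sum of independent centered vectors $\xi$, each of one of two kinds: either $\operatorname{osc}\xi\le1$, or $\xi=\zeta y$ with $\zeta$ standard normal and $y\in\mathbb R^T$ fixed. In particular, every centered Gaussian vector is admissible. Define the nonrandom quantities

$$d_Y^2(s,t)=E(Y(s)-Y(t))^2,\qquad V_Y(x)=\frac12\sum_{s,t}p_x(s)\,p_x(t)\,d_Y^2(s,t).$$

From now on $K=e^4$.

**2.4. LEMMA.** *If $Y$ is admissible and $x\in\mathbb R^T$, then*

$$K^{-1}\,EV_Y(x+Y)\le E\langle Y\rangle_{x+Y}\le K\,EV_Y(x+Y).$$

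PROOF. If $Y=\sum\xi_i$, then $\langle Y\rangle_{x+Y}=\sum\langle\xi_i\rangle_{x+Y}$ and $V_Y=\sum V_{\xi_i}$. In the $i$th term, condition on the other summands and absorb them into $x$. This reduces the lemma to the case of a single summand $\xi$.

If $\xi=\zeta y$, apply the identity $E\zeta\varphi(\zeta)=E\varphi'(\zeta)$ to $\varphi(u)=\langle y\rangle_{x+uy}$. By (2.4) it reads $E\langle\xi\rangle_{x+\xi}=EV_\xi(x+\xi)$.

Now let $\operatorname{osc}\xi\le1$. Since $E\langle\xi\rangle_x=0$, (2.4) gives

$$E\langle\xi\rangle_{x+\xi}=E\int_0^1\frac12\sum_{s,t}p_{x+u\xi}(s)\,p_{x+u\xi}(t)\,(\xi(s)-\xi(t))^2\,du.$$

By (2.5), this lies within a factor $e^2$ of $V_\xi(x)$. By (2.5) again, $V_\xi(x)$ lies within a factor $e^2$ of $V_\xi(x+\xi)$, and hence of its expectation. □

**2.5. PROPOSITION.** *Let $Y$ and $Z$ be admissible vectors in $\mathbb R^T$.*

(a) *If $d_Y\le d_Z$, then $E\max Y\le(K^2+1)\,E\max Z+\ln\#T$.*

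(b) *Let $m>0$. If $E\operatorname{osc}Y\le m$ and $d_Y^2(s,t)\ge8Km$ for all $s\ne t$, then $\#T\le2e^{2m}$.*

PROOF. (a) Take $Y$ and $Z$ independent and put $H=Y+Z$. Apply Lemma 2.4 to $Y$ given $Z$, and then to $Z$ given $Y$:

$$E\langle Y\rangle_H\le K\,EV_Y(H)\le K\,EV_Z(H)\le K^2E\langle Z\rangle_H.$$

By Jensen's inequality, (2.6) and $\langle Z\rangle_H\le\max Z$,

$$E\max Y\le E\max H\le E\langle Y\rangle_H+E\langle Z\rangle_H+\ln\#T\le(K^2+1)E\max Z+\ln\#T.$$

(b) Suppose $\#T>2e^{2m}$. With probability at least $1/2$ we have $\operatorname{osc}Y\le2m$. On that event every $p_Y(t)$ is at most $e^{2m}/\#T<1/2$, so $\sum_{s\ne t}p_Y(s)p_Y(t)>1/2$ and $V_Y(Y)>2Km$. Thus $EV_Y(Y)>Km$, and Lemma 2.4 gives $E\langle Y\rangle_Y>m$. But $Y$ is centered, so $E\langle Y\rangle_Y\le E\max Y\le E\operatorname{osc}Y\le m$, a contradiction. □

Part (b) is a form of Sudakov's minoration when $Y$ is Gaussian, and of Talagrand's analogue when $Y$ is a Rademacher sum (see Ledoux and Talagrand, 1991, Chapters 3 and 4).

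## 3. The CLT for uniformly bounded classes.

We first prove sufficiency without random signs.

**3.1. THEOREM.** *Let $\mathscr F$ be uniformly bounded and $P$-pregaussian. Suppose that for every $\eta>0$ there is $\varepsilon>0$ such that*

$$\lim_n\Pr{}^*\{\|\nu_n\|_{\mathscr F'_{\varepsilon,n}}>\eta\}=0.\tag{3.1}$$

*Then $\mathscr F$ is a functional $P$-Donsker class.*

PROOF. The hypotheses and the conclusion are invariant under $f\mapsto af+b$ with $a>0$, so assume $0\le f\le1/4$ for all $f\in\mathscr F$. Let $W(f)=G_P(f)+\zeta Pf$, with $\zeta$ standard normal and independent of $G_P$. Then $EW(f)W(g)=P(fg)$, and $W$ has bounded, $e_P$-uniformly continuous paths. Put

$$w(\delta)=\sup_{A\subset\mathscr F\text{ finite}}E\max\{W(f)-W(g):\ f,g\in A,\ e_P^2(f,g)\le\delta\}.$$

One countable subclass suffices to compute all of $w(1),w(1/2),w(1/3),\dots$. So Theorem 2.2 and dominated convergence give $w(1)<\infty$ and $w(\delta)\to0$ as $\delta\downarrow0$.

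*The size of the net.* Let $r,\theta>0$. Suppose that $A\subset\mathscr F$ is finite, that $e_P^2>r$ between its distinct points, and that $E\operatorname{osc}(W|_A)\le\theta$. Proposition 2.5(b), with $Y=uW$ and $m=u\theta$, gives

$$\#A\le2e^{2u\theta}\quad\text{whenever }u\ge8K\theta/r.\tag{3.2}$$

Taking $\theta=w(1)+1$ shows that $(\mathscr F,e_P)$ is totally bounded. It remains to prove (2.1).

Fix $\eta>0$, take $\varepsilon$ as in (3.1), and let $0<\theta\le\varepsilon/(8K)$. Choose $\delta>0$ with $w(4\delta)\le\theta$. Partition $\mathscr F$ into finitely many cells, say $M$, of $e_P$-diameter at most $\delta^{1/2}$. Let $A_n$ be a maximal subset of $\mathscr F$ whose distinct points satisfy $e_P^2>\varepsilon/n^{1/2}$. Applying (3.2) in each cell with $u=n^{1/2}$, we get

$$\#A_n\le2M\exp(2\theta n^{1/2}).\tag{3.3}$$

*The oscillation on the net.* On $T=\{(f,g)\in A_n^2:\ e_P^2(f,g)\le4\delta\}$ define

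$$Y(f,g)=n^{1/2}\nu_n(f-g),\qquad Z(f,g)=n^{1/2}(W(f)-W(g)).$$

The $n$ summands of $Y$ have coordinates in $[-1/2,1/2]$, so $Y$ is admissible. Also $d_Y\le d_Z$, since a variance is at most the corresponding second moment. As $T$ is symmetric, Proposition 2.5(a) and (3.3) yield

$$E\max_{(f,g)\in T}|\nu_n(f-g)|\le(K^2+1)\theta+\frac{2\ln\#A_n}{n^{1/2}}\le(K^2+5)\theta+\frac{2\ln(2M)}{n^{1/2}}.\tag{3.4}$$

*Conclusion.* By maximality, each $f\in\mathscr F$ is within distance $(\varepsilon/n^{1/2})^{1/2}$ of a point of $A_n$. Once $4\varepsilon/n^{1/2}\le\delta$, the triangle inequality gives

$$\|\nu_n\|_{\mathscr F'_\delta}\le2\|\nu_n\|_{\mathscr F'_{\varepsilon,n}}+\max_{(f,g)\in T}|\nu_n(f-g)|.$$

By (3.1), (3.4) and Markov's inequality,

$$\limsup_n\Pr{}^*\{\|\nu_n\|_{\mathscr F'_\delta}>3\eta\}\le(K^2+5)\theta/\eta.$$

The left side is monotone in $\delta$, and $\theta$ can be taken arbitrarily small. This proves (2.1). □

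With $\mathscr G={}_0\mathscr F$, the next statement is Theorem 3.2 of Giné and Zinn. With $\mathscr G=\mathscr F$, it applies to every uniformly bounded class.

**3.2. THEOREM.** *Let $\mathscr F$ be uniformly bounded, and let $\mathscr G$ be a determining subclass. Then $\mathscr F$ is a functional $P$-Donsker class if and only if*

(i) *$\mathscr F$ is $P$-pregaussian, and*

(ii) *for some $\tau,\varepsilon_0>0$ and all $0<\varepsilon<\varepsilon_0$,*

$$\lim_n\Pr{}^*\{\|R_n\|_{\mathscr G'_{\varepsilon,n}}>\tau\varepsilon\}=0.$$

PROOF. Assume (i) and (ii). Given $\eta>0$, choose $0<\varepsilon<\varepsilon_0$ with $3\tau\varepsilon\le\eta$. For large $n$, Lemma 2.3(a) applies with $\mathscr H=\mathscr G'_{\varepsilon,n}$ and $t=\tau\varepsilon$. Since $\mathscr G$ is determining, this gives (3.1), and Theorem 3.1 applies.

Conversely, (i) holds by definition. Condition (ii) follows from (2.3), because for each $\delta>0$ we have $\mathscr G'_{\varepsilon,n}\subset\mathscr F'_\delta$ for large $n$. □

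**3.3. REMARKS.** (1) The proof accounts for the scale $n^{-1/4}$. One observation changes the weights $\exp(u\nu_n(f))$ by a bounded factor as long as $u=O(n^{1/2})$, and by (3.2) a given $u$ handles squared distances of order $1/u$.

(2) Proposition 2.5(a) does not require the index set to be separated, so it applies directly to the set of close pairs. This is why no local comparison theorem is needed.

## 4. Random entropy and classes of sets.

For a family $\mathscr D$ of sets, let $N_n(r,\mathscr D)$ be the least number of closed balls of radius $r$, with centers in $\mathscr D$, that cover $\mathscr D$ in the pseudo-distance

$$d_n(A,B)=n^{-1}\#\{i\le n:\ X_i\in A\,\Delta\,B\}.$$

Let $\mathscr C\subset\mathscr S$ have a determining subclass $\mathscr C_0$, and put

$$\mathscr D_{\varepsilon,n}=\{A\,\Delta\,B:\ A,B\in\mathscr C_0,\ P(A\,\Delta\,B)\le\varepsilon/n^{1/2}\}.$$

Write $a(D)=\sum_{i=1}^nI_D(X_i)$ and $b(D)=\sum_{i=n+1}^{2n}I_D(X_i)$. We assume that

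$$U_{\varepsilon,n}=\sup_{D\in\mathscr D_{\varepsilon,n}}\big[a(D)^{1/2}-(2b(D))^{1/2}\big]\quad\text{is completion measurable for all }\varepsilon,n.\tag{4.1}$$

If $\mathscr C$ is NDM($P$), this holds with $\mathscr C_0={}_0\mathscr C$. Indeed, it is condition (b) of Giné and Zinn (1984, Section 2(a)) for the functions $I_A-I_B$, with coefficients $1$ and $2$. The following statement therefore contains their Theorem 5.7.

**4.1. THEOREM.** *Under* (4.1), *$\mathscr C$ is a functional $P$-Donsker class if and only if*

(i) *$\mathscr C$ is $P$-pregaussian, and*

(ii) *for some $\gamma,\sigma,\varepsilon_0>0$ and all $0<\varepsilon<\varepsilon_0$,*

$$\lim_n\Pr{}^*\{\ln N_n(\gamma\varepsilon/n^{1/2},\mathscr D_{\varepsilon,n})>\sigma\varepsilon n^{1/2}\}=0.$$

Sufficiency uses the double sample of Vapnik and Červonenkis (1971), with unequal weights on the two halves as is common in learning theory (e.g., Zhivotovskiy and Hanneke, 2018). The square roots in (4.1) go back to Le Cam. Here they serve only to match the original measurability hypothesis.

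PROOF. *Sufficiency.* Fix $0<\varepsilon<\varepsilon_0/\sqrt2$, and put $k=\varepsilon n^{1/2}$ and $c=4\gamma+6\sigma$. We first show that the event $B_n=\{U_{\varepsilon,n}>(ck)^{1/2}\}$ has probability tending to zero.

Note that $\mathscr D_{\varepsilon,n}=\mathscr D_{\sqrt2\varepsilon,2n}$. By (ii), outside an event of probability $o(1)$ there is a net of at most $e^{2\sigma k}$ sets such that each $D\in\mathscr D_{\varepsilon,n}$ differs from some $D'$ in the net at no more than $2\gamma k$ of the observations $X_1,\dots,X_{2n}$. On $B_n$ some $D$ has $a(D)-2b(D)>ck$, and then $a(D')-2b(D')>6\sigma k$.

Fix a sample that admits such a net. Exchange $X_i$ and $X_{n+i}$ with probability $1/2$, independently for $i\le n$. The same net serves for all the resulting samples. For fixed $D'$, the mean of $(3/2)^{a(D')-2b(D')}$ over the exchanges is a product of $n$ factors. Each factor is $1$, $35/36$ or $2/3$, according as none, one or both of $X_i,X_{n+i}$ lie in $D'$. By Markov's inequality and a union bound, the exchanged sample lies in $B_n$ with probability at most

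$$e^{2\sigma k}(2/3)^{6\sigma k}\to0.$$

Exchanges preserve the law of the sample, and $B_n$ is measurable by (4.1). Hence $\Pr(B_n)\to0$.

Put $c'=(c^{1/2}+2)^2$. Suppose $X_1,\dots,X_n$ are such that $a(D)>c'k$ for some $D\in\mathscr D_{\varepsilon,n}$. Since $Eb(D)\le k$, the second sample has $b(D)\le2k$ with probability at least $1/2$, and then $B_n$ occurs. By (2.2),

$$\Pr{}^*\Big\{\sup_{D\in\mathscr D_{\varepsilon,n}}a(D)>c'k\Big\}\le2\Pr(B_n)\to0.$$

Outside the event on the left, all $A,B\in\mathscr C_0$ with $P(A\,\Delta\,B)\le\varepsilon/n^{1/2}$ satisfy

$$|\nu_n(I_A-I_B)|\le n^{-1/2}\big(a(A\,\Delta\,B)+k\big)\le(c'+1)\varepsilon.$$

Since $c'$ does not depend on $\varepsilon$ and $\mathscr C_0$ is determining, Theorem 3.1 applies.

*Necessity.* Condition (i) holds by definition. We prove that for all $\lambda,\kappa>0$,

$$\lim_n\Pr{}^*\{\ln N_n(\lambda/n^{1/2},\mathscr C)>\kappa n^{1/2}\}=0.\tag{4.2}$$

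This gives (ii), for all $\gamma,\sigma,\varepsilon>0$, because $N_n(4r,\mathscr D_{\varepsilon,n})\le N_n(r,\mathscr C)^2$.

Let $\mathscr F=\{I_C:C\in\mathscr C\}$. Fix $0<t\le1/2$ with $24Kt\le\lambda$ and $6t<\kappa$, and let $\alpha>0$. Write $P_\varepsilon$ and $E_\varepsilon$ for probability and expectation over the signs. By (2.3) and (2.2) there is $\delta>0$ such that, for large $n$, the variable $L=\|R_n\|_{\mathscr F'_\delta}$ satisfies $P_\varepsilon\{L>t\}\le t^2$ outside a set of samples of outer probability at most $\alpha$. Fix a sample outside that set.

Changing one sign changes $L$ by at most $2n^{-1/2}$. Thus the $n$ martingale increments of $L$ with respect to the signs are bounded by $n^{-1/2}$, and $L$ has variance at most $1$. With $\mu=E_\varepsilon L$, the Cauchy–Schwarz inequality gives

$$\mu\le t+\mu P_\varepsilon\{L>t\}+E_\varepsilon(L-\mu)I_{\{L>t\}}\le2t+\mu/4,$$

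so $\mu\le3t$.

By Theorem 2.1, $\mathscr C$ has a nonrandom partition into finitely many cells, say $M$, within each of which $P(A\,\Delta\,B)\le\delta$. On a finite subset of a cell, the vector $Y(C)=\sum_{i\le n}\varepsilon_iI_C(X_i)$ is admissible, with

$$d_Y^2=n\,d_n,\qquad E_\varepsilon\operatorname{osc}Y\le3tn^{1/2}.$$

If distinct members of the subset are at $d_n$-distance greater than $\lambda/n^{1/2}$, then Proposition 2.5(b) applies with $m=3tn^{1/2}$. Taking a maximal such subset in each cell, we obtain

$$N_n(\lambda/n^{1/2},\mathscr C)\le2M\exp(6tn^{1/2})\le\exp(\kappa n^{1/2})$$

for large $n$. Since $\alpha$ was arbitrary, (4.2) follows. □
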